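# Sharp Nash Regret Bounds for Sub-Poisson Linear Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret compares the optimal mean $\mu^*$ of a bandit instance with the geometric mean of the expected rewards that an algorithm delivers. For $K$ arms in $\mathbb R^d$, horizon $T$, and non-negative $\nu$-sub-Poisson rewards, Sawarni, Pal and Barman proved the bound $O(\sqrt{d\nu\mu^*/T}\,\log(TK))$. We improve this bound and, in a broad high-dimensional regime, determine the minimax Nash regret up to a factor $1+o(1)$. Let

$$a=\frac{\nu d\ln K}{T},\qquad F=\sqrt{2\mu^*a+a^2}-a .$$

For every finite arm set and every $\varepsilon\in(0,1/2]$, we give an algorithm that knows $T$ and $\nu$, but not $\mu^*$, and has Nash regret at most $(1+\varepsilon)F+\Lambda d(\nu+\mu^*\ln K)/T$. Here $\Lambda$ is a fixed, large power of $\ln(4d)/\varepsilon$. The leading term is at most $(1+\varepsilon)\sqrt{2\nu\mu^*d\ln K/T}$.

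We also prove a matching lower bound. If $\mathrm{polylog}(d)\le\ln K=o(d)$ and $T\ge\mathrm{polylog}(d)\,(1+\mu^*/\nu)\,d\ln K$, then, over worst-case arm sets, the minimax Nash regret and the minimax average regret both equal $(1+o(1))F$.

## 1 Introduction

When a bandit algorithm serves a different person in each round, as in a clinical trial, its total reward does not show how the cost of exploration is shared. Barman, Khan, Maiti and Sawarni [BKMS23] therefore evaluate an algorithm by the Nash social welfare, that is, the geometric mean, of its per-round expected rewards. The shortfall from the optimal mean is the Nash regret. It is never smaller than the usual average regret.

Sawarni, Pal and Barman [SPB23] brought this objective to stochastic linear bandits with sub-Poisson rewards. Their main theorem gives Nash regret $O(\sqrt{d\nu\mu^*/T}\log(TK))$ for $K$ arms. For infinite arm sets their bound grows as $d^{5/4}$. Sarkar, Pandey and Ray Chowdhury [SPR26] later obtained $O(d\log T/\sqrt T)$ for bounded instances with unit sub-Gaussian noise. For average regret in that model, Wang [Wan26] obtained $O(d/\sqrt T)$.

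These bounds leave constant or logarithmic factors undetermined. They cannot tell whether fairness costs, for example, a factor of two in regret. They also say little when the regret is a constant fraction of $\mu^*$, which is where geometric and arithmetic means can differ substantially. We address both questions by computing the minimax value.

### 1.1 Our Contributions and Techniques

Theorem 1 bounds the Nash regret on every finite arm set by $(1+\varepsilon)F$ plus a term of order $1/T$. Compared with [SPB23], the leading term has $\sqrt{\ln K}$ in place of $\ln(TK)$, and its constant is arbitrarily close to $\sqrt2$.

Theorem 2 shows that $F$ cannot be improved, even for average regret, when $\ln^2d\ll\ln K\ll d$ and $T\ge d$. In the regime stated in the abstract, Nash fairness therefore costs nothing to first order (Corollary 3). This includes every constant value of $a/\mu^*$. For instance, if $a=\mu^*/4$, the best Nash welfare that can be guaranteed is $(\frac12+o(1))\mu^*$.

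Like the algorithm of [SPB23], ours has two parts and uses confidence widths that depend on estimated rewards. Part I is a short elimination stage. Part II runs exponential weights with three modifications.

1. **A regularized design.** We sample from a distribution whose own expected reward pays for the variance of the reward estimates, whatever $\theta^*$ is.
2. **Anchors.** Poisson tails are heavier than Gaussian tails, so large importance weights would spoil the bound. A perceptron splits each arm into a residual, which has small importance weights, and an anchor. There are few distinct anchors, so their means are cheap to estimate separately.
3. **A moving average and a random delay.** The learning rate follows a moving average of the rewards. A geometric starting delay turns a guarantee for this average into a guarantee for the per-round expected rewards.

The lower bound uses a random code as the arm set. We prove a strong converse for a Gaussian prior and transfer it to the code, uniformly over all histories.

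### 1.2 Other Related Work

For rewards in $[0,1]$, Russo and Van Roy [RV16] bound the *Bayesian average* regret of Thompson sampling by $\sqrt{d\ln K/(2T)}$. Replacing their variance bound $1/4$ by $\nu\mu^*$ suggests the constant $\sqrt2$. Our guarantee holds for every parameter vector and concerns the geometric mean. Exponential weights for linear bandits is analyzed in [DHK07, BCK12], and loss-dependent bounds up to logarithms appear in [IHSY20].

Several of our tools have earlier sources. Part I charges a failed phase at the scale of the surviving gaps, as in [Wan26]. Choosing the sampling distribution separately from the weights appears in [LS20], and in [ZZLM26] for first-order bounds with feedback graphs. Building small covers from mistake bounds follows [Zha02, BPS09]. The calibration of moving averages is studied in [MSA07], in the weak sense of [KF04]. The lower bound adapts Arimoto's converse with feedback [PV10] and the idea of soft covering [Cuf16].

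## 2 Problem Formulation and Preliminaries

The algorithm is given $T$, $\nu>0$, and a set $\mathcal X\subset\mathbb R^d$ of at most $K$ arms, where $K\ge2$. In round $t$ it pulls $X_t\in\mathcal X$ and observes a fresh sample $r_t\ge0$ from that arm's reward distribution. Arm $x$ has mean $\mu(x)=\langle x,\theta^*\rangle$ for an unknown $\theta^*$. Fix an optimal arm $x^*$ and let $\mu^*=\mu(x^*)$. With $M_t=\mathbb E\,\mu(X_t)$, the Nash regret and the average regret are

$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^TM_t\Big)^{1/T},\qquad \mathrm{AR}_T=\mu^*-\frac1T\sum_{t=1}^TM_t\le \mathrm{NR}_T .$$

We assume $\mu^*>0$. For a distribution $p$ on arms, write $\mu(p)=\mathbb E_p\,\mu(x)$ and $\Sigma_p=\mathbb E_p[xx^\top]$. Matrices are inverted on the span of the arm set under discussion. Constants in $O(\cdot)$ are absolute.

With $a$ and $F$ as in the abstract, put $\sigma=\sqrt{\mu^*a}$ and $\alpha=\sqrt{a/\mu^*}$. Direct calculation gives

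$$F^2=2a(\mu^*-F),\qquad \frac{\sigma}{1+\alpha}\le F\le\min\{\mu^*,\sqrt2\,\sigma\}.\tag{1}$$

### 2.1 Sub-Poisson Rewards

As in [SPB23], the reward $r$ of each arm $x$ satisfies

$$\ln\mathbb E\,e^{s(r-\mu(x))}\le\frac{\mu(x)}{\nu}\,(e^{\nu s}-1-\nu s)\qquad\text{for all }s\in\mathbb R.\tag{2}$$

Examples are rewards in $[0,\nu]$ and rewards $\nu\cdot\mathrm{Poisson}(\mu(x)/\nu)$. Expanding (2) at $s=0$ gives $\mathrm{Var}(r)\le\nu\mu(x)$.

### 2.2 Optimal Design

The next three lemmas are proved in Appendix A. The first is a volumetric spanner bound of the kind given in [BMV23].

**Lemma 1.** Every nonempty $S\subseteq\mathcal X$ contains a list $y_1,\dots,y_{2d}$, with repetitions allowed, such that $V=\sum_iy_iy_i^\top$ is invertible on $\mathrm{span}(S)$ and $x^\top V^{-1}x\le1$ for all $x\in S$. The uniform distribution $\pi$ on the list satisfies $\mu(\pi)\ge\max_{x\in S}\mu(x)/(2d)$.

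Fix one such list for each $S$. The subroutine $\mathrm{Sweep}(S,n)$ pulls each $y_i$ exactly $n$ times, with the $2dn$ pulls in uniformly random order. It returns $\hat\theta=V^{-1}\sum_i\bar r_iy_i$, where $\bar r_i$ is the average reward of $y_i$. Each round of a sweep has marginal distribution $\pi$.

**Lemma 2.** Let $c\in\mathrm{span}(S)$ satisfy $c^\top V^{-1}c\le1$. For $\ell>0$ and $\beta=\nu\ell/n$,
$$\mathbb P\{|\langle c,\hat\theta-\theta^*\rangle|>\sqrt{2\mu^*\beta}+\beta\}\le2e^{-\ell}.$$

**Lemma 3.** Let $p$ have full support on $S$. Let $A\succeq0$ be a matrix on $\mathrm{span}(S)$, let $\lambda>0$, and put $D=\mathrm{tr}(A\Sigma_p^{-1})$. There is a distribution $q$ on at most $(d+2)^2$ arms of $S$, not depending on $\theta^*$, such that
$$\Sigma_q\succeq\frac{\Sigma_p}{1+\lambda D},\qquad \mathrm{tr}(A\Sigma_q^{-1})\le D,$$
and, with $\varphi(y)=y^\top\Sigma_q^{-1}A\Sigma_q^{-1}y$,
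$$\mu(p)+\lambda\,\mathbb E_{y\sim q}[\varphi(y)\mu(y)]\le(1+\lambda D)\,\mu(q).\tag{3}$$

## 3 Our Algorithm and Main Results

The algorithm, SharpNash, uses the integer $L=\lceil C_0\ln(4d)/\varepsilon^2\rceil$, where $C_0$ is a sufficiently large absolute constant. We do not optimize the powers of $L$. If $T<L^{200}d\ln K$, the algorithm plays arbitrarily. Otherwise it runs Parts I and II below.

Lemmas 4–7 are proved in Appendix B. They assume

$$T\ge L^{200}d\ln K,\qquad \mu^*\ge a/L,\qquad \max\{\ln K,\ \mu^*/a\}\ge L^{200}.\tag{A}$$

We will see that Theorem 1 is immediate when (A) fails. Under (A) we have $\alpha\le\sqrt L$ and $a/\nu\le L^{-200}$. In the analysis we write $W=L^8\sigma$.

### 3.1 Part I: Elimination and Reserve Estimates

> **Algorithm 1 (Part I).** Let $S_1=\mathcal X$, and let $J$ be the largest integer with $2d\,2^J\le T/L^6$.
>
> 1. For $j=1,\dots,J$, compute $\hat\theta_j=\mathrm{Sweep}(S_j,2^{j-1})$ and set
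> $$\beta_j=2^{1-j}\nu\ln(2KL^62^{J-j}),\qquad \hat\mu_j=\max_{x\in S_j}\langle x,\hat\theta_j\rangle,$$
> $$U_j=2\max\{\hat\mu_j,0\}+4\beta_j,\qquad w_j=\sqrt{2U_j\beta_j}+\beta_j,$$
> $$S_{j+1}=\{x\in S_j:\langle x,\hat\theta_j\rangle\ge\hat\mu_j-2w_j\}.$$
> 2. Set $S=S_{J+1}$, $\tilde\theta=\hat\theta_J$, $v_0=U_J/L^{14}$ and $v_1=\max\{0,\hat\mu_J-3w_J\}$.
> 3. Let $B=L^{82}$ and $\bar n=\lfloor T/(2dL^{92})\rfloor$. Run $\mathrm{Sweep}(S,\bar n)$ independently $B$ times to obtain reserve estimates $\bar\theta_1,\dots,\bar\theta_B$.

Step 3 takes at most $T/L^{10}$ rounds. Say that phase $j$ *fails* if $|\langle x,\hat\theta_j-\theta^*\rangle|>\sqrt{2\mu^*\beta_j}+\beta_j$ for some $x\in S_j$. Let $E$ be the event that no phase fails, and let $f_j=L^{-6}2^{j-J}$.

**Lemma 4.**

(a) Phase $j$ lasts at most $Tf_j$ rounds and, given the past, fails with probability at most $f_j$.

(b) There are deterministic numbers $\Gamma_j\in[0,\mu^*]$ such that, if no phase before $j$ fails, then $x^*\in S_j$ and all arms of $S_j$ have mean at least $\mu^*-\Gamma_j$. Moreover,
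$$\zeta:=\sum_jf_j\Gamma_j=O(\mu^*d/T+\sigma/L^2).$$

(c) On $E$ we have $x^*\in S$ and $\mu^*/L^{14}\le v_0\le\mu^*/L^5$. Also, for all $x\in S$,
$$\mu^*-W\le v_1\le\mu(x),\qquad|\langle x,\tilde\theta-\theta^*\rangle|\le W.$$

### 3.2 Part II: Exponential Weights with Anchors

Let $T'$ be the number of remaining rounds. Let $\pi$ and $V$ be given by Lemma 1 for $S$. We use coordinates on $\mathrm{span}(S)$ in which $V=I$, and regard parameter vectors as linear functionals on this space. Thus $\|x\|\le1$ on $S$ and $\Sigma_\pi=I/(2d)$. Define

$$\gamma=L^{-16},\qquad\rho=L^{24}/T,\qquad h(v)=\sqrt{2a/(v+v_0)}.$$

Each $x\in S$ has a weight $\omega_t(x)$, initially $1$, and an *anchor* $c(x)$, initially $0$. Its *residual* is $u(x)=x-c(x)$. Divide the steps $1,\dots,T'$ into $B$ consecutive blocks whose lengths differ by at most one.

> **Algorithm 2 (Part II).** Draw $G$ independently with $\mathbb P\{G=k\}=\rho(1-\rho)^{k-1}$ for $k\ge1$. Sample from $\pi$ for $\min\{G,T'\}$ rounds and discard the observations. Then perform steps $t=1,2,\dots$ until the horizon ends. Step $t$, in block $b$, is as follows.
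>
> 1. Let $p_t\propto\omega_t$ and $\tilde p_t=(1-\gamma)p_t+\gamma\pi$. Set
> $$h_t=h(v_t),\qquad\eta_t=\frac{h_t}{\nu d},\qquad\lambda_t=\Big(1+\frac2L\Big)\frac{h_t}{2d}.$$
> 2. Let $z_t(x)=(L/d)\Sigma_{\tilde p_t}^{-1}c(x)$. Let $A_t$ be the sum of $p_t(x)u(x)u(x)^\top$ over the arms with $|\langle u(x),z_t(x)\rangle|\le1$. Obtain $q_t$ from Lemma 3 applied to $(\tilde p_t,A_t,\lambda_t)$.
> 3. The *probes* of $x$ are $z_t(x)$ and the vectors $(Lh_t/d)\Sigma_{q_t}^{-1}y$ for $y\in\mathrm{supp}(q_t)$. *Flag* $x$ for this step if $|\langle u(x),z\rangle|>1$ for one of its probes $z$.
> 4. Pull $X_t\sim q_t$ and observe $r_t$. Give each flagged arm the score $s_t(x)=v_1$. For every other arm, let $k_t(x)=u(x)^\top\Sigma_{q_t}^{-1}X_t$ and
> $$s_t(x)=\langle u(x),\tilde\theta\rangle+\langle c(x),\bar\theta_b\rangle+k_t(x)\big(r_t-\langle X_t,\tilde\theta\rangle\big).$$
> 5. Set $\omega_{t+1}(x)=\omega_t(x)e^{\eta_ts_t(x)}$ and $v_{t+1}=(1-\rho)v_t+\rho r_t$.
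>
> When a block ends, choose one of its steps uniformly at random. For each arm $x$ flagged at that step, take the first probe $z$ that flagged it and add $L^{-66}\,\mathrm{sign}(\langle u(x),z\rangle)\,z$ to $c(x)$.

The steps do not depend on $G$, so in the analysis we let all $T'$ of them run. Lemmas 5 and 6 are conditional on any fixed outcome of the elimination phases that lies in $E$. Put

$$m_t=\mu(q_t),\qquad\chi=1+6/L,\qquad g(v)=h(v)+\chi h(v)^2/2,\qquad H=h(0).$$

Lemma 4(c) gives

$$h_t\le H\le\sqrt2L^7\alpha,\qquad1+H\le L^8,\qquad HW\le\sqrt2L^{15}a.\tag{4}$$

The first lemma controls the design, the flags and the anchors.

**Lemma 5.** Let $D_t=\mathrm{tr}(A_t\Sigma_{\tilde p_t}^{-1})$. For the anchors used in block $b$, let $e_b=\max_{x\in S}|\langle c(x),\bar\theta_b-\theta^*\rangle|$.

(a) At every step, $\|u(x)\|\le1$ for all $x\in S$, and
$$D_t\le2d,\qquad\lambda_tD_t\le\chi h_t/2,\qquad\|\Sigma_{q_t}^{-1}\|\le2dL^{24},\qquad m_t\ge\mu^*/(2dL^{24}).$$

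(b) The expected number of steps at which $x^*$ is flagged is at most $2T/L^{16}$.

(c) $\mathbb E\,e_b=O(\sigma/L^{12})$ for every $b$.

With these bounds, the exponential weights argument loses only a factor $1+O(1/L)$.

**Lemma 6.** $\displaystyle\sum_{t\le T'}\mathbb E[h_t\mu^*-g(v_t)m_t]\le(1+O(1/L))\,Ta.$

The moving average and the delay convert this into a bound on per-round expected rewards.

**Lemma 7.** Let $R_t$ be the expected reward in the $t$-th round of Part II, conditional on $E$. Then $R_t\ge\mu^*/(2dL^{24})$ and
$$\frac1T\sum_{t\le T'}\frac{\mu^*-R_t}{\sqrt{R_t+\mu^*/L^5}}\le(1+O(1/L))\sqrt{2a}.\tag{5}$$

### 3.3 Main Result

**Theorem 1.** There is an absolute constant $C$ such that the following holds for $\varepsilon\in(0,1/2]$ and $\Lambda=(\ln(4d)/\varepsilon)^C$. On every instance with at most $K$ arms in $\mathbb R^d$ and non-negative $\nu$-sub-Poisson rewards, and for every horizon $T$, SharpNash satisfies

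$$\mathrm{NR}_T\le(1+\varepsilon)\Big(\sqrt{2\mu^*a+a^2}-a\Big)+\frac{\Lambda d(\nu+\mu^*\ln K)}{T},\qquad a=\frac{\nu d\ln K}{T}.$$

*Proof.* Choose $C$ so that $\Lambda\ge L^{400}$. We always have $\mathrm{NR}_T\le\mu^*$, and this settles the cases where (A) fails.

- If the first condition fails, then $\mu^*\le L^{200}\mu^*d\ln K/T$.
- If the second fails, then (1) gives $\mu^*=F+F^2/(2a)\le(1+1/L)F$.
- If the third fails, then $\mu^*\le L^{200}a\le L^{400}\nu d/T$.

Now assume (A). If phase $j$ is the first to fail, all later pulls lie in $S_j$ and have mean at least $\mu^*-\Gamma_j$. Since $R_t\le\mu^*$, the unconditional expected reward in the $t$-th round of Part II is at least $(1-\zeta/\mu^*)R_t$. Hence

$$\Big(\prod_tM_t\Big)^{1/T}\ge\mu^*(1-\zeta/\mu^*)\,e^{-I_1-I_2-I_3}.$$

Here $TI_1$ is the sum of $\ln(\mu^*/M_t)$ over Part I. The quantity $TI_2$ is the sum of $\ln(\mu^*/R_t)$ over the rounds of Part II with $R_t<\mu^*/L^4$, and $TI_3$ is the same sum over the other rounds of Part II. It follows that

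$$\mathrm{NR}_T\le\zeta+\mu^*I_1+\mu^*I_2+\mu^*(1-e^{-I_3}).\tag{6}$$

*The term $I_1$.* In Part I, Lemmas 1 and 4 give $M_t\ge\mu^*/(4d)\ge\mu^*e^{-L}$. Treating $M_t\ge\mu^*/2$ and $M_t<\mu^*/2$ separately, we get $\ln(\mu^*/M_t)\le2L(\mu^*-M_t)/\mu^*$. The gap $\mu^*-M_t$ is at most $\Gamma_j+\zeta$ in phase $j$ and at most $W+\zeta$ in the reserve sweeps. Therefore

$$\mu^*I_1\le2L(2\zeta+W/L^{10})=O(L\mu^*d/T+\sigma/L).$$

*The term $I_2$.* All summands in (5) are non-negative, and those with $R_t<\mu^*/L^4$ are at least $L^2\sqrt{\mu^*}/3$. There are thus $O(T\alpha/L^2)$ such rounds. Each has $\ln(\mu^*/R_t)\le\ln(2dL^{24})\le2L$, so $\mu^*I_2=O(\sigma/L)$.

*The term $I_3$.* Let $\ell_t=\ln(\mu^*/R_t)$ on the rounds counted in $I_3$, and let $\ell_t=0$ on all other rounds of the horizon. A counted round contributes at least

$$(1+1/L)^{-1/2}\,\frac{\mu^*-R_t}{\sqrt{R_t}}=(1+1/L)^{-1/2}\,2\sqrt{\mu^*}\sinh(\ell_t/2)$$

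to the sum in (5). Put $y=\mu^*(1-e^{-I_3})$. Since $\sinh$ is convex on $[0,\infty)$,

$$\frac{y}{\sqrt{\mu^*-y}}=2\sqrt{\mu^*}\sinh(I_3/2)\le(1+O(1/L))\sqrt{2a}.$$

If $y>F$, this gives $y\le(1+O(1/L))\sqrt{2a(\mu^*-F)}$. In either case, $y\le(1+O(1/L))F$ by (1).

Finally, (1) and (A) give $\sigma\le2\sqrt L\,F$. Substituting in (6),

$$\mathrm{NR}_T\le(1+O(L^{-1/2}))F+O(L\mu^*d/T).$$

This proves the theorem when $C_0$ is large enough. ∎

On any fixed instance, taking $\varepsilon=1/\ln T$ gives $\limsup_{T\to\infty}\sqrt T\,\mathrm{NR}_T\le\sqrt{2\nu\mu^*d\ln K}$.

**Infinite arm sets.** A compact $\mathcal X$ contains a $1/T$-net of size at most $(3T)^d$ in the norm whose unit ball is $\mathrm{conv}(\mathcal X\cup-\mathcal X)$. The best arm of this net has mean at least $(1-1/T)\mu^*$. Running SharpNash on the net gives

$$\mathrm{NR}_T\le(1+\varepsilon)\,d\sqrt{\frac{2\nu\mu^*\ln(3T)}{T}}+\frac{2\Lambda d(\nu+\mu^*d\ln(3T))}{T}.$$

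The leading term is linear in $d$, as it is in the sub-Gaussian bound of [SPR26]. We do not claim that this bound is sharp.

## 4 A Matching Lower Bound

**Theorem 2.** For every $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ with the following property. If $C_\varepsilon\ln^2(4d)\le\ln K\le d/C_\varepsilon$, then there is a set of $K$ arms in $\mathbb R^d$ on which, for all $\nu,\mu^*>0$ and $T\ge d$, every algorithm has

$$\mathrm{NR}_T\ge\mathrm{AR}_T\ge(1-2\varepsilon)F$$

on some instance with optimal mean $\mu^*$ and rewards $\nu\cdot\mathrm{Poisson}(\mu(x)/\nu)$. This holds even if the algorithm knows $\mu^*$.

The proof is in Appendix C. Define the minimax regret by taking a supremum over sets of $K$ arms in $\mathbb R^d$, an infimum over algorithms for that set, and a supremum over $\nu$-sub-Poisson instances with optimal mean $\mu^*$.

**Corollary 3.** There is an absolute constant $C'$ such that, along every sequence of parameters with

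$$(\ln4d)^{C'}\le\ln K=o(d),\qquad T\ge(\ln4d)^{C'}(1+\mu^*/\nu)\,d\ln K,$$

the minimax Nash regret and the minimax average regret both equal $(1+o(1))F$.

*Proof.* Take $C'=2C+3$ and fix $\varepsilon$. The hypotheses force $d\to\infty$, and Theorem 2 eventually applies.

For the upper bound, suppose first that $\mu^*\le\varepsilon a$. Then $\mathrm{NR}_T\le\mu^*\le(1+\varepsilon)F$ by (1). Otherwise $\alpha\le\varepsilon^{-1/2}$ and $F\ge\sqrt\varepsilon\,\sigma/2$. The additive term in Theorem 1 is then

$$\Lambda\sigma\Big(\frac{\alpha}{\ln K}+\sqrt{\frac{\mu^*d\ln K}{\nu T}}\Big)=o(\sigma)=o(F).$$

Now let $\varepsilon\to0$. ∎

## 5 Conclusion and Future Work

In the regime of Corollary 3, the same formula gives the minimax Nash regret and the minimax average regret. The upper bound holds for all $K$, but we have not shown that its constant is optimal when $K$ is polynomial or exponential in $d$.

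The large power of $L$ makes our improvement asymptotic, and at short horizons earlier bounds can be smaller. We also make no claim of computational efficiency. It would be valuable to attain $F$ with a simpler algorithm or without knowing $T$.

## A Proofs of the Design and Concentration Bounds

**Proof of Lemma 1.** Choose the list to maximize $\det V$ on $\mathrm{span}(S)$. Fix $x\in S$ and let $V'=V+xx^\top$. Removing a vector $y$ from the enlarged list multiplies the determinant by $1-y^\top V'^{-1}y$. By maximality, $x$ has the smallest value of $y^\top V'^{-1}y$ among the $2d+1$ vectors. These values sum to at most $d$, so $s:=x^\top V'^{-1}x\le1/2$. The Sherman–Morrison formula gives $x^\top V^{-1}x=s/(1-s)\le1$.

Every $c\in\mathrm{span}(S)$ equals $\sum_ic_iy_i$, where $c_i=y_i^\top V^{-1}c$ and $\sum_ic_i^2=c^\top V^{-1}c$. Taking $c=x$ and using $\mu(y_i)\ge0$ gives $\mu(x)\le\sum_i\mu(y_i)=2d\,\mu(\pi)$. ∎

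**Proof of Lemma 2.** With the coefficients above, the error is $\sum_ic_i(\bar r_i-\mu(y_i))$, where $\sum_ic_i^2\le1$. For $|z|<1$ we have $e^z-1-z\le z^2/(2(1-|z|))$. By (2), the log moment generating function of the error at $|s|<n/\nu$ is therefore at most

$$\frac{(\nu\mu^*/n)\,s^2}{2(1-|s|\nu/n)}.$$

A bound of the form $vs^2/(2(1-\kappa|s|))$ implies that each tail beyond $\sqrt{2v\ell}+\kappa\ell$ has probability at most $e^{-\ell}$ [BLM13, Section 2.4]. ∎

**Proof of Lemma 3.** Minimize

$$\lambda\,\mathrm{tr}(A\Sigma_q^{-1})+\mathrm{KL}(p\,\|\,q)$$

over distributions $q$ with full support on $S$. The objective diverges at the boundary of the simplex, so a minimizer exists. Comparison with $q=p$ gives $\mathrm{tr}(A\Sigma_q^{-1})\le D$.

Stationarity says that $\lambda\varphi(y)+p(y)/q(y)$ does not depend on $y$. Averaging under $q$ shows that its value is $1+\lambda\,\mathrm{tr}(A\Sigma_q^{-1})$. Hence

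$$p(y)+\lambda q(y)\varphi(y)\le(1+\lambda D)\,q(y)\qquad\text{for all }y\in S.$$

Since $\varphi\ge0$, this gives the lower bound on $\Sigma_q$. Multiplying by $\mu(y)\ge0$ and summing gives (3).

Finally, apply Carathéodory's theorem to the map $y\mapsto(yy^\top,\,y,\,\varphi(y)y)$. It yields a distribution on at most $d(d+1)/2+2d+1\le(d+2)^2$ arms under which this map has the same expectation. The matrix $\Sigma_q$, the function $\varphi$ and both sides of (3) are unchanged. ∎

## B Regret Analysis of SharpNash

**Proof of Lemma 4.** Part (a) follows from the choice of $J$, Lemma 2 and a union bound over arms.

Suppose that $x^*\in S_j$ and phase $j$ does not fail. Then

$$|\hat\mu_j-\mu^*|\le\sqrt{2\mu^*\beta_j}+\beta_j\le\mu^*/2+2\beta_j,$$

so $\mu^*\le U_j\le3\mu^*+8\beta_j$. All estimation errors on $S_j$ are thus at most $w_j$. It follows that $x^*$ survives and that every survivor satisfies

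$$\mu(x)\ge\hat\mu_j-3w_j\ge\mu^*-4w_j,\qquad\text{where }w_j=O(\sqrt{\mu^*\beta_j}+\beta_j).\tag{7}$$

Gaps never exceed $\mu^*$. We may therefore take $\Gamma_1=\mu^*$ and $\Gamma_{j+1}=\min\{\mu^*,O(\sqrt{\mu^*\beta_j})\}$.

Write $i=J-j$. Since $2^J>T/(4dL^6)$ and $L$ is large, $\beta_j\le(i+1)2^iL^7a$. Hence

$$\zeta\le\frac{8d\mu^*}{T}+O(L^{-5/2}\sigma)\sum_{i\ge0}2^{-i/2}\sqrt{i+2},$$

which proves (b). For (c), the bounds $\beta_J\le L^7a$ and $a\le L\mu^*$ give $U_J\le L^9\mu^*$ and $4w_J=O(L^{15/2}\sigma)\le W$. The remaining claims follow from (7). ∎

**Proof of Lemma 5.** (a) Let $P=\Sigma_{\tilde p_t}^{-1}$. An arm $x=u+c$ included in $A_t$ satisfies

$$u^\top Pu=x^\top Px-2u^\top Pc-c^\top Pc\le x^\top Px+2d/L.$$

Since $\Sigma_{\tilde p_t}\succeq(1-\gamma)\Sigma_{p_t}$, we get $D_t\le d/(1-\gamma)+2d/L\le(1+3/L)d$. Thus $\lambda_tD_t\le\chi h_t/2\le H$. Lemmas 1 and 3, together with (4), give

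$$\Sigma_{q_t}\succeq\frac{\gamma\Sigma_\pi}{1+H}\succeq\frac{I}{2dL^{24}},\qquad m_t\ge\frac{\gamma\mu(\pi)}{1+H}\ge\frac{\mu^*}{2dL^{24}}.$$

Suppose inductively that $\|u(x)\|\le1$, so that $\|c(x)\|\le2$. Then $\|z_t(x)\|\le4L^{17}$, and the other probes have norm at most $2L^{25}H\le L^{33}$. An update with probe $z$ changes $\|u(x)\|^2$ by

$$-2L^{-66}|\langle u(x),z\rangle|+L^{-132}\|z\|^2\le-L^{-66}.$$

This completes the induction. It also shows that each arm is updated at most $L^{66}$ times.

(b) Given the history of a block, $x^*$ is updated with probability equal to the fraction of its steps at which $x^*$ was flagged. These fractions therefore have expected sum at most $L^{66}$. Each block has at most $2T/L^{82}$ steps, and the claim follows.

(c) If $\mu^*\ge L^{200}a$, then $2L^{25}H<1$. Also, $z_t(x)=0$ while $c(x)=0$. No arm is ever flagged, so all anchors stay zero and $e_b=0$.

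Otherwise $\ln K\ge L^{200}$ by (A). Arms with the same anchor have the same probes. At the end of a block, each anchor value thus gives rise to at most $3+2(d+2)^2$ values. The set $\mathcal A$ of anchors in any block therefore satisfies $\ln(2|\mathcal A|)=O(BL)=O(L^{83})$.

The anchors of block $b$ are independent of $\bar\theta_b$, which is not used before that block. Apply Lemma 2 to $c/2$ for each $c\in\mathcal A$, take a union bound, and integrate the tail. This gives $\mathbb E\,e_b=O(\sqrt{\mu^*\bar\beta}+\bar\beta)$, where

$$\bar\beta=\nu L^{83}/\bar n=O(L^{175}a/\ln K)=O(a/L^{25}).$$

Since $a\le\sqrt L\,\sigma$, the claim follows. ∎

**Proof of Lemma 6.** Let $\mathbb E_t$ condition on the reserve estimates and on everything before the pull of step $t$. Define $s_t^\circ$ like $s_t$, with $\theta^*$ in place of $\bar\theta_b$. Then $|s_t(x)-s_t^\circ(x)|\le e_b$. Set $k_t(x)=0$ for flagged arms, and let

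$$\xi(x)=k_t(x)\langle X_t,\theta^*-\tilde\theta\rangle-\mathbb E_t\big[k_t(x)\langle X_t,\theta^*-\tilde\theta\rangle\big].$$

For an unflagged arm, the expectation here equals $\langle u(x),\theta^*-\tilde\theta\rangle$. Hence

$$s_t^\circ(x)\le\mu(x)+\xi(x)+k_t(x)(r_t-\mu(X_t)),$$

with equality for unflagged arms. For flagged arms the inequality reads $v_1\le\mu(x)$. In particular,

$$\mathbb E_t\,s_t^\circ(x^*)\ge\mu^*-W\,\mathbf 1\{x^*\text{ is flagged at step }t\}.\tag{8}$$

The flagging rule ensures $|\nu\eta_tk_t(x)|\le1/L$ for all $x$. For $|z|\le1/L$ we have $e^z-1-z\le(1+1/L)z^2/2$. So (2) gives

$$\mathbb E_t\big[e^{\eta_t(s_t^\circ(x)-\mu(p_t))}\mid X_t\big]\le e^{Y_1+Y_2+Y_3},$$

where

$$Y_1=\eta_t(\mu(x)-\mu(p_t)),\qquad Y_2=\eta_t\xi(x),\qquad Y_3=\tfrac12(1+1/L)\,\nu\eta_t^2k_t(x)^2\mu(X_t).$$

By Lemma 5(a), $|k_t(x)|\le2dL^{24}$. With (4), this shows that each $|Y_i|$ is $O(L^{62}a/\nu)$, and hence at most $L^{-100}$. Therefore

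$$e^{Y_1+Y_2+Y_3}\le1+\sum_iY_i+3\sum_iY_i^2.$$

Average over independent $x\sim p_t$ and $X_t\sim q_t$. The variables $Y_1$ and $Y_2$ have mean zero. Every unflagged arm is included in $A_t$, so $\sum_xp_t(x)k_t(x)^2\le\varphi(X_t)$, with $\varphi$ as in Lemma 3. Also $\mathbb E_{q_t}\varphi\le D_t\le2d$. It follows that

$$\mathbb E[Y_3+3Y_3^2]\le\eta_t\lambda_t\,\mathbb E_{q_t}[\varphi\mu],\qquad3\,\mathbb E[Y_1^2+Y_2^2]\le9d\eta_t^2W^2\le\eta_t\gamma W.$$

The last inequality uses $d\eta_tW\le HW/\nu=O(L^{-185})$.

Next, $\mu(p_t)\le\mu(\tilde p_t)+\gamma W$. Jensen's inequality, (3) and Lemma 5(a) now give

$$\begin{aligned}\mathbb E_t\ln\sum_xp_t(x)e^{\eta_ts_t^\circ(x)}&\le\eta_t\big(\mu(\tilde p_t)+\lambda_t\mathbb E_{q_t}[\varphi\mu]+2\gamma W\big)\\&\le\eta_t\big((1+\chi h_t/2)\,m_t+2\gamma W\big).\end{aligned}\tag{9}$$

Comparing the final weight of $x^*$ with the total final weight gives

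$$\sum_t\eta_ts_t(x^*)\le\ln K+\sum_t\ln\sum_xp_t(x)e^{\eta_ts_t(x)}.$$

Take expectations, apply (8), (9) and Lemma 5(b), and multiply by $\nu d$:

$$\sum_t\mathbb E[h_t\mu^*-g(v_t)m_t]\le Ta+TH\Big(\frac{2W}{L^{16}}+2\gamma W+2\max_b\mathbb E\,e_b\Big).$$

The last term is $O(Ta/L)$ by (4) and Lemma 5(c). ∎

**Proof of Lemma 7.** We first replace $m_t$ by $v_t$ in Lemma 6. On $[0,\infty)$ the function $g$ is positive and decreasing, with $g(0)=O(L^{15}\alpha)$ and $|g'|\le g(0)/v_0$. Let $\Phi$ be an antiderivative of $g$. Taylor's theorem gives

$$\Phi(v_{t+1})-\Phi(v_t)\ge\rho\,g(v_t)(r_t-v_t)-\frac{g(0)}{2v_0}\rho^2(r_t-v_t)^2.\tag{10}$$

Since $W^2=L^{16}\mu^*a\le\nu\mu^*$, we have $\mathbb E(r_t-\mu^*)^2\le2\nu\mu^*$. The same bound holds for $v_t$, which is a convex combination of $v_1$ and earlier rewards. Thus $\mathbb E(r_t-v_t)^2\le8\nu\mu^*$. Concavity of $\Phi$ and $\mathbb E\,v_{T'+1}\le\mu^*$ give

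$$\mathbb E[\Phi(v_{T'+1})-\Phi(v_1)]\le g(v_1)(\mu^*-v_1)\le g(0)W.$$

Sum (10) over $t$, take expectations, and use $\mathbb E_tr_t=m_t$:

$$\sum_t\mathbb E[g(v_t)(m_t-v_t)]\le\frac{g(0)W}{\rho}+\frac{4T\rho\,g(0)\nu\mu^*}{v_0}=O\Big(\frac1L+\frac{L^{53}\alpha}{d\ln K}\Big)Ta.$$

By (A), $\alpha/\ln K=O(L^{-100})$, so the right side is $O(Ta/L)$.

Add this inequality to Lemma 6 and use $g(v)v\le h(v)v+\chi a$. We obtain $\sum_t\mathbb E[h(v_t)(\mu^*-v_t)]\le(1+O(1/L))\,2Ta$. Equivalently, for $\psi(v)=(\mu^*-v)/\sqrt{v+v_0}$,

$$\sum_t\mathbb E\,\psi(v_t)\le(1+O(1/L))\,T\sqrt{2a}.\tag{11}$$

The function $\psi(v)=(\mu^*+v_0)(v+v_0)^{-1/2}-(v+v_0)^{1/2}$ is convex and decreasing.

We now use the delay. Given the outcome of the elimination phases, the expected reward in the $t$-th round of Part II is

$$R_t'=\sum_{k=1}^{t-1}\rho(1-\rho)^{k-1}\,\mathbb E\,m_{t-k}+(1-\rho)^{t-1}\mu(\pi).$$

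Replacing $\mu(\pi)$ by $v_1\le\mu(\pi)$ in this expression gives exactly $\mathbb E\,v_t$. Hence $\psi(R_t')\le\psi(\mathbb E\,v_t)\le\mathbb E\,\psi(v_t)$. Lemmas 1 and 5(a) also give $\mu^*/(2dL^{24})\le R_t'\le\mu^*$.

Since $v_0\le\mu^*/L^5$, inequality (11) implies (5) with $R_t'$ in place of $R_t$. The summand in (5) is convex in $R_t$, so averaging over the outcomes in $E$ completes the proof. ∎

## C Proof of the Lower Bound

Notation introduced here is local to this appendix. Let $\delta=c\varepsilon$ for a small absolute constant $c>0$. We take $C_\varepsilon$ sufficiently large in terms of $\varepsilon$, which also forces $d$ and $K$ to be large. Let $n=d-1$, and let $\mathcal N$ be the Gaussian measure $N(0,I_n/n)$. We use two published results.

- **Brascamp–Lieb inequality** [BL76]. A probability measure with a log-concave density with respect to $\mathcal N$ has covariance at most $I_n/n$. Applying this to all exponential tilts of the measure shows that $\langle z,\xi\rangle$, after centering, is sub-Gaussian with variance proxy $\|z\|^2/n$.
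- **Relative Vapnik–Chervonenkis inequality** [BBL05, Theorem 5.1, with Sauer's lemma]. Let $\mathcal N_K$ be the empirical measure of $K$ independent samples from $\mathcal N$. With probability at least $1/2$, every set $A$ in a given class of VC dimension at most $v$ satisfies
$$\mathcal N(A)-\mathcal N_K(A)\le2\sqrt{\mathcal N(A)\,(v\ln(2K+1)+\ln8)/K}.$$

### C.1 The instances

Draw $\xi_1,\dots,\xi_K$ independently from $\mathcal N$. Let $z_i=\xi_i/\|\xi_i\|^2$ and $k=\lceil5\log_2d\rceil$. With positive probability both of the following hold.

**(P1)** We have $\|z_i\|^2\le1+\delta$ for all $i$, and $|\langle z_i,\xi_j\rangle|\le\varepsilon\delta$ for all $i\ne j$.

**(P2)** For every polynomial $P$ of degree at most $k$, the set $A=\{P>0\}$ satisfies $\mathcal N_K(A)\ge(1-\delta)\mathcal N(A)-K^{\varepsilon/2-1}$.

Indeed, chi-square and Gaussian tail bounds show that (P1) fails with probability at most $Ke^{-\Omega(\delta^2n)}+2K^2e^{-\varepsilon^2\delta^2n/4}<1/4$. The class in (P2) has VC dimension at most $\binom{n+k}{k}\le d^k=e^{O(\ln^2d)}$. So (P2) holds with probability at least $1/2$, by the relative inequality, the bound $2\sqrt{xy}\le\delta x+y/\delta$, and the assumed range of $\ln K$.

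Fix such vectors, and take the arms to be $x_i=(1,z_i)$. Given $\nu$, $\mu^*$ and $T$, put

$$\Delta=(1-\varepsilon)F,\qquad b=\mu^*-\Delta,\qquad\kappa=\Delta/b\le1/\varepsilon,\qquad\lambda=b/\nu.$$

Instance $j$ has parameter $(b,\Delta\xi_j)$. In it, arm $x_j$ has mean $\mu^*$, and every other arm has a positive mean within $\varepsilon\delta\Delta$ of $b$. Since $b\ge\mu^*-F$, equation (1) gives

$$T\lambda\kappa^2=\frac{T\Delta^2}{\nu b}\le2(1-\varepsilon)^2d\ln K.\tag{12}$$

Fix an algorithm, and let $\mathbb E_0$ refer to the parameter $(b,0)$. Write $X_t=(1,Z_t)$, $N_t=r_t/\nu$ and $y_t(\xi)=\langle Z_t,\xi\rangle$. The likelihood ratio of $(b,\Delta\xi)$ to $(b,0)$ after $t$ rounds is

$$\mathcal L_t(\xi)=\prod_{i\le t}(1+\kappa y_i(\xi))^{N_i}e^{-\lambda\kappa y_i(\xi)}.$$

Let $\mathcal C=\{\xi:|\langle z_i,\xi\rangle|\le\varepsilon\delta\text{ for all }i\}$. This set is convex, and $\mathcal N(\mathcal C)\ge1-\delta$ by (P1) and a union bound. Let $Q$ be $\mathcal N$ conditioned on $\mathcal C$. Put

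$$\mathcal L=\mathcal L_T,\qquad\bar{\mathcal L}=\int\mathcal L\,dQ,\qquad M=K^{1-\varepsilon}.$$

Note that $\mathbb E_0\bar{\mathcal L}=1$.

### C.2 A strong converse for the continuous prior

**Lemma 8.** $\displaystyle\mathbb E_0\int(\mathcal L-M\bar{\mathcal L})_+\,dQ\le\delta.$

*Proof.* Let $s=1+\varepsilon/2$ and $\Psi_t=(\int\mathcal L_t^s\,dQ)^{1/s}$. Condition on the past and on $X_t$. Let $Q_t$ be the probability measure proportional to $\mathcal L_{t-1}^s\,dQ$. Its density with respect to $\mathcal N$ is log-concave.

Write $y=y_t(\xi)$ and $\bar y=\int y\,dQ_t$. Let $P_y$ be the Poisson law with mean $\lambda(1+\kappa y)$. Jensen's inequality under $P_{\bar y}$ gives

$$\mathbb E_0\Big[\frac{\Psi_t}{\Psi_{t-1}}\,\Big|\,\text{past},X_t\Big]=\sum_N\Big(\int P_y(N)^s\,dQ_t\Big)^{1/s}\le\Big(\int\sum_NP_y(N)^sP_{\bar y}(N)^{1-s}\,dQ_t\Big)^{1/s}.$$

On $\mathcal C$ we have $|\kappa y|\le\delta$. With $u=\kappa(y-\bar y)/(1+\kappa\bar y)$, the inner sum on the right equals

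$$\exp\big(\lambda(1+\kappa\bar y)[(1+u)^s-1-su]\big)\le e^{\tau(y-\bar y)^2},\qquad\tau=(1+O(\delta))\,\frac{s(s-1)\lambda\kappa^2}{2}.$$

Under $Q_t$, the variable $y-\bar y$ is sub-Gaussian with variance proxy $(1+\delta)/n$. By (12) and $T\ge d$, we have $\tau/n=O(\ln K/d)\le\delta$. The standard bound for the square of a sub-Gaussian variable gives

$$\int e^{\tau(y-\bar y)^2}dQ_t\le\big(1-2\tau(1+\delta)/n\big)^{-1/2}\le e^{(1+O(\delta))\tau/n}.$$

Iterating over $t$ and using (12), we get $\mathbb E_0\Psi_T\le K^{(1+O(\delta))(s-1)(1-\varepsilon)^2}$.

For every history,

$$\int(\mathcal L-M\bar{\mathcal L})_+\,dQ\le\min\Big\{\bar{\mathcal L},\ \frac{\Psi_T^s}{(M\bar{\mathcal L})^{s-1}}\Big\}\le M^{-(s-1)/s}\,\Psi_T.$$

The last step bounds the minimum by the geometric mean with weights $1-1/s$ and $1/s$. The expectation of the right side is at most $K$ raised to the power

$$(s-1)(1-\varepsilon)\big[(1+O(\delta))(1-\varepsilon)-1/s\big]\le-\varepsilon^2/16,$$

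because $1/s\ge1-\varepsilon/2$ and $c$ is small. Finally, $K^{-\varepsilon^2/16}\le\delta$. ∎

### C.3 Transfer to the finite family

**Lemma 9.** $\displaystyle\frac1K\sum_j\mathbb E_0(\mathcal L(\xi_j)-M\bar{\mathcal L})_+=O(\delta).$

*Proof.* Let $\mathcal E$ be the event $\sum_tN_t\le d\lambda T$. For every $\xi\in\mathcal C$, each count has mean at most $2\lambda$ under $(b,\Delta\xi)$. Markov's inequality gives $\mathbb E_0[\bar{\mathcal L}\,\mathbf 1_{\mathcal E^c}]\le2/d$.

Fix a history in $\mathcal E$. In $\ln\mathcal L(\xi)$, replace each $\ln(1+\kappa y_t(\xi))$ by its Taylor polynomial of degree $k$. Call the resulting polynomial $P(\xi)$. Suppose that $|y_t(\xi)|\le1$ and $|\kappa y_t(\xi)|\le1/2$ whenever $N_t>0$. Then, by (12),

$$|\ln\mathcal L(\xi)-P(\xi)|\le d\lambda T\kappa^2\,2^{1-k}\le\frac{4\ln K}{d^3}\le\delta.\tag{13}$$

The supposition holds on all of $\mathcal C$. By (P1), it also holds at $\xi_j$, unless $\kappa>1/2$ and arm $x_j$ produced a positive reward. The number of such exceptional indices is at most $d\lambda T\le8d^2\ln K\le K^{\varepsilon/2}$ if $\kappa>1/2$, and is zero otherwise.

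We now apply (13) at the non-exceptional $\xi_j$, then integrate (P2) over the level sets of $\min\{e^P,M\bar{\mathcal L}\}$, and then apply (13) on $\mathcal C$:

$$\begin{aligned}\frac1K\sum_j\min\{\mathcal L(\xi_j),M\bar{\mathcal L}\}&\ge e^{-\delta}\int\min\{e^P,M\bar{\mathcal L}\}\,d\mathcal N_K-K^{-\varepsilon/2}\bar{\mathcal L}\\&\ge e^{-\delta}(1-\delta)\int\min\{e^P,M\bar{\mathcal L}\}\,d\mathcal N-2K^{-\varepsilon/2}\bar{\mathcal L}\\&\ge(1-4\delta)\int\min\{\mathcal L,M\bar{\mathcal L}\}\,dQ-2K^{-\varepsilon/2}\bar{\mathcal L}.\end{aligned}$$

Integrate over $\mathcal E$ and use Lemma 8. The expectation of the left side is at least

$$(1-4\delta)(1-\delta-2/d)-2K^{-\varepsilon/2}=1-O(\delta).$$

Since $\mathbb E_0\mathcal L(\xi_j)=1$ for every $j$, the lemma follows. ∎

**Proof of Theorem 2.** Let $\mathbb P_j$ be the law of the history in instance $j$. For each round $t$, the events $\{X_t=x_j\}$ are disjoint. Lemma 9 therefore gives

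$$\frac1K\sum_j\mathbb P_j\{X_t=x_j\}=\frac1K\sum_j\mathbb E_0\big[\mathcal L(\xi_j)\,\mathbf 1\{X_t=x_j\}\big]\le\frac MK+O(\delta)=O(\delta).$$

In instance $j$, every arm other than $x_j$ has gap at least $(1-\varepsilon\delta)\Delta$. Averaging over $t$ and $j$, some instance has

$$\mathrm{AR}_T\ge(1-O(\delta))\,\Delta\ge(1-2\varepsilon)F.\qquad∎$$
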